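# The Size of Approximate Formulations of Stochastic Dominance Constraints with Ellipsoidal Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampled multivariate second-order stochastic dominance constraints with $N$ scenarios and outcomes in $[-1,1]^m$. The weights range over the intersection of the unit simplex with an ellipsoid whose center lies in the simplex. Let $\lambda$ be the sum of the coordinate half-widths of the ellipsoid; $\lambda\le1$ whenever the whole ellipsoid lies in the simplex. We determine the worst-case exponential cost of describing the constraint with additive tolerance $\epsilon$. The cut-generation algorithm of Hu, Homem-de-Mello and Mehrotra, with cut threshold $\epsilon/2$, produces at most $N2^{O(1+\lambda^2/\epsilon^2)}$ cuts for every $m$. When $\epsilon$ is small relative to $\min\{\lambda,1\}$, descriptions by weight cuts and scenario-subset cuts can require $2^{\Omega(\lambda^2/\epsilon^2)}$ cuts. We then construct a linear extended formulation of size $2^{O(\lambda/\epsilon)}(mN/\epsilon)^{O(1)}$ and show that its exponent is optimal. For $\lambda\le1$ and large $\lambda/\epsilon$, there are instances with $m,N=O(\lambda/\epsilon)$ on which every linear or semidefinite formulation has size $2^{\Omega(\lambda/\epsilon)}$. No complexity assumption is used.

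**Key Words:** Stochastic Dominance, Sample Average Approximation, Semi-infinite Programming, Cutting Plane Algorithms, Extended Formulations

## 1 Introduction

A random outcome dominates a benchmark in the second order if its expected shortfall below every target is no larger than that of the benchmark. Dentcheva and Ruszczyński (2003) made this relation a constraint of an optimization model. When there are $m$ criteria, one compares weighted sums of them. The weights may range over the nonnegative orthant (Dentcheva and Ruszczyński, 2009), a polyhedron (Homem-de-Mello and Mehrotra, 2009), or any convex set $\mathcal C\subseteq\mathbb R^m_+$ (Hu et al., 2012).

Hu et al. motivate the last extension with ellipsoids, which arise as confidence regions for the mean of weights collected in a survey. Given samples $(X^j,Y^j)$, $j=1,\dots,N$, their approximating problem is

$$
\begin{aligned}
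\min_{z\in Z}\ & f(z)\\
\text{s.t. }& \frac1N\sum_{j=1}^N\big[(\eta-v^TH(z,X^j))_+-(\eta-v^TY^j)_+\big]\le\iota\quad\text{for all }v\in\mathcal W,\ \eta\in\mathbb R.
\end{aligned}
\tag{SASD}
$$

Here $\mathcal W$ consists of the vectors in the closed cone generated by $\mathcal C$ whose entries sum to one, and $\iota$ is a relaxation constant. Their Theorem 5.1 shows that a cut-generation algorithm with threshold $\delta$ stops after at most $N\lceil L/\delta\rceil^m$ cuts, where $L$ depends on the data. We ask how far this exponential dependence can be reduced for ellipsoids, either by generating cuts or by using any other linear or semidefinite formulation.

For one criterion, (SASD) has exact linear formulations of polynomial size (Dentcheva and Ruszczyński, 2003; Luedtke, 2008). For polyhedral weights, Homem-de-Mello and Mehrotra (2009) give an exact formulation indexed by a possibly exponential number of vertices, and Küçükyavuz and Noyan (2016) generate cuts by integer programming. Armbruster and Luedtke (2015) obtain compact formulations for a different order, based on multivariate utilities. The related problem of zonotope containment has been studied through parameterized hardness (Froese et al., 2026) and multiplicative approximation (Eisenbrand et al., 2026). These results do not determine the size needed for an additive tolerance.

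In this paper we find that there are two different exponents. Suppose that outcomes lie in $[-1,1]^m$ and that $\mathcal W$ is an ellipsoid contained in the simplex. As the tolerance $\epsilon$ tends to zero, the worst-case number of cuts is $2^{\Theta(1/\epsilon^2)}$, while the worst-case size of the best linear or semidefinite formulation is $2^{\Theta(1/\epsilon)}$. Both statements ignore factors polynomial in $m$, $N$ and $1/\epsilon$. Our theorems also track the size of the ellipsoid and allow the simplex to truncate it.

The smaller formulation combines two devices. We divide the ellipsoid into $2^{O(r)}$ cells of diameter $O(r^{-1/2})$. On each cell we replace the largest violation by its average over batches of $r$ scenarios. Each device alone has error of order $r^{-1/2}$, but together their errors multiply. Averaging over batches is the bounding technique of Mak et al. (1999), which Hu et al. use to test a given solution; we impose it as a constraint. Subsampling has a similar role for dense combinatorial problems (Alon et al., 2003).

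The semidefinite lower bound embeds a parity system in a dominance constraint. Size bounds for constraint satisfaction problems were proved by Lee et al. (2015) and Kothari et al. (2017). Exponential semidefinite bounds appear in Kothari and Lin (2026) and, through bounded independence, in the preprint arXiv:2612.35578. Our Proposition 5.1 is a result of this kind. We claim no novelty for it or for its method of smoothing semidefinite factors, which should be credited to this recent line of work. Appendix A proves the precise form we need.

## 2 Notation, Assumptions and Preliminary Results

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Let $\mathbf 1$ be the vector of ones, $[N]=\{1,\dots,N\}$, and $\Delta=\{v\in\mathbb R^m_+:\mathbf 1^Tv=1\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $0<\epsilon\le1$. We work under two assumptions.

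**(A1)** All $Y^j$ and $H(z,X^j)$, $z\in Z$, belong to $[-1,1]^m$, and $0\le\iota\le1/4$.

**(A2)** $\mathcal W=\Delta\cap\mathcal E$, where $\mathcal E=\{a+Au:\|u\|\le1\}$, $a\in\Delta$, and $A\ne0$ is an $m\times k$ matrix with $k\le m$ and $\mathbf 1^TA=0$.

Denote the rows of $A$ by $A_i$, and define the *spread* of $\mathcal E$ as

$$\lambda:=\sum_{i=1}^m\|A_i\|.$$

If $\mathcal E\subseteq\Delta$, then $\|A_i\|\le a_i$ for each $i$, so $\lambda\le1$. This case includes every full-dimensional ellipsoid $\mathcal C\subseteq\mathbb R^m_+$ with $m\ge2$, since a bounded section of its cone is an ellipsoid. If $q$ survey responses in $\Delta$ have covariance matrix $S$, their confidence ellipsoid with critical value $\chi^2$ has spread $(\chi^2/q)^{1/2}\sum_iS_{ii}^{1/2}$.

For an array of outcomes $x=(x^1,\dots,x^N)\in[-1,1]^{mN}$, put

$$h_x(v,\eta):=\frac1N\sum_{j=1}^N(\eta-v^Tx^j)_+,\qquad g_x:=h_x-h_Y,\qquad \psi(x):=\max_{v\in\mathcal W,\,\eta\in\mathbb R}g_x(v,\eta).$$

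The function $g_x(v,\cdot)$ vanishes below $-1$ and is constant above $1$, so its maximum is attained in $[-1,1]$. Let

$$F^\epsilon:=\{x\in[-1,1]^{mN}:\psi(x)\le\iota+\epsilon\}.$$

The $\epsilon$-feasible region $S_N^\epsilon$ of (SASD) consists of those $z\in Z$ whose outcomes belong to $F^\epsilon$. If $Z=[-1,1]^{mN}$ and $H(z,X^j)=z^j$, then $S^\epsilon_N=F^\epsilon$. Lower bounds for $F^\epsilon$ therefore apply to instances of (SASD) with linear $H$.

**Definition 2.1** *An $\epsilon$-formulation is a set $\mathcal P$ with $F^0\subseteq\mathcal P\subseteq F^\epsilon$. It has linear size $R$ if it is the projection of a linear system with $R$ variables and constraints in total. It has semidefinite order $R$ if it is an affine image of an affine section of the cone of positive semidefinite $R\times R$ matrices.*

Linear and second-order cone descriptions of size $R$ give semidefinite descriptions of order $O(R)$.

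We also consider formulations obtained by intersecting $[-1,1]^{mN}$ with cuts of two kinds. The *weight cut* for $v\in\mathcal W$ is

$$g_x(v,\eta)\le\iota\quad\text{for all }\eta\in\mathbb R.$$

Every cut of Hu et al. is implied by one weight cut. The *subset cut* for $J\subseteq[N]$ is

$$\frac1N\sum_{j\in J}(\eta-v^Tx^j)-h_Y(v,\eta)\le\iota\quad\text{for all }v\in\mathcal W,\ \eta\in\mathbb R. \tag{2.1}$$

This is a multivariate version of the cuts in Fábián et al. (2011). It treats the entire weight set exactly.

Our first lemma is a form of the classical volume estimate for covering an ellipsoid.

**Lemma 2.1** *Suppose (A2) holds, and let $r\ge1$ be an integer. There is a diagonal matrix $D$ with $\|Dy\|\le1$ for all $y\in[-1,1]^m$, and a covering of $\mathcal E$ by at most $9^r$ cells, such that any $v,v'$ in one cell satisfy*

$$|(v-v')^Ty|\le\frac{3\lambda}{\sqrt r}\|Dy\|\quad\text{for all }y\in\mathbb R^m. \tag{2.2}$$

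*Each cell has the form $\{a+Au:\|u\|\le1,\ u\in\Pi\}$, where $\Pi$ is defined by $2r$ linear inequalities.*

Proof: Set $D_{ii}=(\|A_i\|/\lambda)^{1/2}$. Then $\sum_iD_{ii}^2=1$, and we can write $A=\lambda D\bar A$ with $\|\bar A\|=1$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\bar A$, with right singular vectors $e_i$. Define

$$\zeta(u)=(\sigma_1e_1^Tu,\dots,\sigma_re_r^Tu),$$

using zero singular values and zero coordinates beyond index $k$. The image of the unit ball under $\zeta$ is an ellipsoid with semiaxes $\sigma_1,\dots,\sigma_r$. Take the cubes of a grid of side $1/r$ that meet this image, and let the sets $\Pi$ be their preimages.

Each cube has diameter $r^{-1/2}$. By comparing support functions, we see that all these cubes lie in the ellipsoid with squared semiaxes $2(\sigma_i^2+1/r)$. These numbers have arithmetic mean, and hence geometric mean, at most $4/r$. The unit ball of $\mathbb R^r$ has volume at most $(2\pi e/r)^{r/2}$. Thus the number of cubes is at most

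$$r^r(2\pi e/r)^{r/2}(4/r)^{r/2}=(8\pi e)^{r/2}\le9^r.$$

If $u,u'$ belong to the unit ball and to the same $\Pi$, then

$$\|\bar A(u-u')\|^2\le\frac1r+4\sigma_{r+1}^2\le\frac5r.$$

Now (2.2) follows from $(v-v')^Ty=\lambda(\bar A(u-u'))^TDy$. □

The next lemma lets us take $\iota=0$ when proving lower bounds.

**Lemma 2.2** *Consider an instance satisfying (A1) and (A2) with $\iota=0$, and let $\iota'\in[0,1/4]$. There is an instance with the same weights, $2N$ scenarios and relaxation constant $\iota'$, every $\epsilon$-formulation of which yields a $4\epsilon$-formulation of the original instance. The conversion does not increase the number of cuts, and it increases the semidefinite order by at most $2mN$.*

Proof: Halve all $x^j$ and $Y^j$. Append $N$ scenarios with benchmark $-\frac12\mathbf 1$ and outcome $-(\frac12+2\iota')\mathbf 1$. For the resulting array $x'$,

$$g'_{x'}(v,\eta)=\tfrac14g_x(v,2\eta)+\tfrac12\big[(\eta+\tfrac12+2\iota')_+-(\eta+\tfrac12)_+\big].$$

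The second term is at most $\iota'$, with equality for $\eta\ge-1/2$. Hence $\psi'(x')=\iota'+\psi(x)/4$.

From a semidefinite formulation $\mathcal P'$, take $\{x\in[-1,1]^{mN}:x'\in\mathcal P'\}$. From a formulation by cuts, keep the weights and replace each subset $J$ by $J\cap[N]$. If $x$ satisfies the resulting cuts, then $x'$ satisfies the given ones, because the appended scenarios contribute at most $\iota'$. □

Both lower bounds use the weight set $\mathcal W_{k,\lambda}$ defined by $m=2k$ and the ellipsoid of vectors

$$v(u)=\frac1{2k}(\mathbf 1+\lambda u,\ \mathbf 1-\lambda u),\qquad u\in\mathbb R^k,\ \|u\|\le1. \tag{2.3}$$

Its spread is $\lambda$. Such a vector belongs to $\mathcal W_{k,\lambda}$ exactly when $\lambda\|u\|_\infty\le1$. For $\lambda\le1$, the whole ellipsoid lies in $\Delta$.

## 3 Worst-Case Analysis of Cut Generation

Algorithm 1 of Hu et al. repeatedly solves a relaxation of (SASD). For the current outcomes $x$ and each $i\in[N]$, it approximately maximizes $g_x(v,v^TY^i)$. If the value exceeds $\iota+\delta$, where $0<\delta<\epsilon$, it adds the constraint indexed by $(v,v^TY^i)$. It stops only at a point of $S_N^\epsilon$. We scale each generated weight to have unit sum; by homogeneity, this can only increase its violation.

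**Theorem 3.1** *Suppose (A1) and (A2) hold. Then the algorithm generates at most $N9^{\lceil144\lambda^2/\delta^2\rceil}$ cuts. There is also an $\epsilon$-formulation with at most $9^{\lceil36\lambda^2/\epsilon^2\rceil}$ weight cuts.*

Proof: By (2.2), the function $v\mapsto g_x(v,v^TY^i)$ varies by at most $12\lambda/\sqrt r$ on a cell. Choose $r=\lceil144\lambda^2/\delta^2\rceil$. At the current iterate this function is at most $\iota$ at every weight previously generated for $i$, and it exceeds $\iota+\delta$ at a new one. Each cell therefore contains at most one generated weight for each $i$.

For fixed $\eta$, the function $g_x(\cdot,\eta)$ varies by at most $6\lambda/\sqrt r$ on a cell. To prove the second assertion, take $r=\lceil36\lambda^2/\epsilon^2\rceil$ and one point of $\mathcal W$ from each cell that meets $\mathcal W$. □

The number of criteria has disappeared from the bound. The remaining exponent cannot be reduced, even with the help of subset cuts.

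**Theorem 3.2** *There is an absolute constant $c>0$ with the following property. For $\lambda>0$, $\epsilon\le c\min\{\lambda,1\}$ and $\iota\in[0,1/4]$, there is an instance satisfying (A1) and (A2), with spread $\lambda$ and $m,N=O(\lambda^2/\epsilon^2)$, for which every $\epsilon$-formulation by weight and subset cuts uses at least $\exp(c\lambda^2/\epsilon^2)$ cuts.*

Proof: By Lemma 2.2, assume $\iota=0$. Set $k=\lfloor\lambda^2/(65\epsilon^2)\rfloor$ and $t=\lambda/(4\sqrt k)$. For small $c$, the integer $k$ is large and $2\epsilon<t\le1/24$. Use $\mathcal W_{k,\lambda}$ and $N=4k$. Let $Y^j=-\frac12\mathbf 1$ in a quarter of the scenarios and $Y^j=\frac12\mathbf 1$ in the others. Then

$$h_Y(v,\eta)=\tfrac14(\eta+\tfrac12)_++\tfrac34(\eta-\tfrac12)_+\ \ge\ \tfrac12\eta+\tfrac14|\eta-\tfrac12|. \tag{3.1}$$

Choose $\xi\in\{\pm1\}^k$ and a set $I\subseteq[N]$ of size $N/2$ uniformly at random. Put $x^j=\frac12(-\xi,\xi)+t\mathbf 1$ for $j\in I$, and $x^j=\mathbf 1$ otherwise. For $j\in I$,

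$$v(u)^Tx^j=\mu(u):=t-\frac{\lambda u^T\xi}{2k}\in[-t,3t].$$

Thus $h_x(v(u),\eta)=\frac12(\eta-\mu(u))_+$ for $\eta\le1$. The vector $u=\xi/\sqrt k$ gives a weight in $\mathcal W_{k,\lambda}$, and at this weight $g_x(v(u),\frac12)=t/2$. So $x\notin F^\epsilon$ for every choice of $\xi$ and $I$.

By (3.1), the weight cut for $v(u)$ is violated only if $\mu(u)<0$, that is, if $u^T\xi>\sqrt k/2$. Hoeffding's inequality bounds this probability by $e^{-k/8}$.

Now fix a subset $J$. The left side of (2.1) is at most $g_x(v,\eta)$. By (3.1), $g_x$ is at most $t/2$ everywhere and is nonpositive for $\eta\notin[\frac14,\frac34]$. For $\eta\in[\frac14,\frac34]$, the quantity $\eta-v^Tx^j$ is at least $1/8$ on $I$ and at most $-1/4$ off $I$. In that range the left side of (2.1) is therefore at most

$$\frac t2-\frac{|I\triangle J|}{8N}.$$

A violation requires $|I\triangle J|<4tN\le N/6$. By Hoeffding's inequality and $\binom N{N/2}\ge2^N/(N+1)$, this has probability at most $(N+1)e^{-2N/9}\le e^{-k/8}$.

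Since the cuts must exclude $x$ with probability one, there are at least $e^{k/8}$ of them. □

The theorem also applies to the algorithm itself. Take $Z=[-1,1]^{mN}$, a constant objective and no initial cuts. Until the number of cuts reaches the bound of Theorem 3.2, the relaxation has an optimal solution outside $S_N^\epsilon$. A run that selects these solutions cannot stop earlier.

## 4 Reformulation by Batches of Scenarios

We now show that auxiliary variables reduce the exponent from $\lambda^2/\epsilon^2$ to $\lambda/\epsilon$.

**Theorem 4.1** *Suppose (A1) and (A2) hold. Then there is an $\epsilon$-formulation of linear size*

$$2^{O(\lambda/\epsilon)}(2mN/\epsilon)^{O(1)}.$$

*It depends only on $\mathcal E$, the benchmark sample, $\iota$ and $\epsilon$.*

Proof: Put $\epsilon'=\epsilon/14$ and $r=\lceil\lambda/\epsilon'\rceil$. We proceed in four steps.

(1) *Polyhedral pieces.* By Ben-Tal and Nemirovski (2001), there is a polytope $U$ of linear size $O(k\log(1/\epsilon'))$ with

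$$U\subseteq\{u:\|u\|\le1\}\subseteq(1+\epsilon')U.$$

For each $\Pi$ in Lemma 2.1, form $\mathcal K=\Delta\cap\{a+Au:u\in U\cap\Pi\}$. Call the nonempty sets $\mathcal K$ *pieces*. Let $\mathcal A$ be an $\epsilon'$-dense grid in $[-1,1]$, and let $\psi_0(x)$ be the maximum of $g_x(v,\eta)$ over $v$ in the pieces and $\eta\in\mathcal A$.

For $v\in\mathcal W$, the point $a+(v-a)/(1+\epsilon')$ belongs to a piece and is within $2\epsilon'$ of $v$ in the $\ell_1$ norm. The function $g_x$ is 2-Lipschitz in $v$ for that norm and 1-Lipschitz in $\eta$. Hence

$$\psi(x)-5\epsilon'\le\psi_0(x)\le\psi(x). \tag{4.1}$$

(2) *The bias of one batch.* For a batch $b=(j_1,\dots,j_r)\in[N]^r$, define

$$\varphi_{\mathcal K,\eta,b}(x):=\max_{v\in\mathcal K}\Big\{\frac1r\sum_{l=1}^r(\eta-v^Tx^{j_l})_+-h_Y(v,\eta)\Big\}.$$

Let $b$ be uniform, let $s_1,\dots,s_r$ be independent uniform signs, and fix $v_0\in\mathcal K$. We use two standard inequalities (Ledoux and Talagrand, 1991). Symmetrization bounds the expected supremum of a centered sample mean by twice that of the randomly signed sample mean. Contraction says that composing the summands with a 1-Lipschitz function does not increase the latter quantity. Together with (2.2), they give

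$$
\begin{aligned}
E\max_{v\in\mathcal K}\Big\{\frac1r\sum_l(\eta-v^Tx^{j_l})_+-h_x(v,\eta)\Big\}
&\le\frac2r\,E\max_{v\in\mathcal K}(v-v_0)^T\sum_ls_lx^{j_l}\\
&\le\frac{6\lambda}{r^{3/2}}\,E\Big\|\sum_ls_lDx^{j_l}\Big\|\ \le\ \frac{6\lambda}r.
\end{aligned}
$$

The term involving $v_0$ can be inserted because it has mean zero. It follows that

$$E\,\varphi_{\mathcal K,\eta,b}(x)\le\psi_0(x)+6\epsilon'. \tag{4.2}$$

(3) *One family of batches for all $x$.* Draw $M$ independent uniform batches. Let $\mathcal B$ be the list of $MN$ batches obtained by adding each residue modulo $N$ to all entries of each drawn batch. Set

$$\Psi(x):=\max_{\mathcal K,\ \eta\in\mathcal A}\ \frac1{MN}\sum_{b\in\mathcal B}\varphi_{\mathcal K,\eta,b}(x).$$

Every scenario occurs equally often in $\mathcal B$. Using the same $v$ in all the inner maxima therefore gives $\Psi\ge\psi_0$.

For fixed $x$, $\mathcal K$ and $\eta$, the displayed average is a mean of $M$ independent variables in $[-2,2]$, whose expectations satisfy (4.2). It exceeds $\psi_0(x)+7\epsilon'$ with probability at most $\exp(-M\epsilon'^2/8)$. Take a union bound over the pieces, over $\mathcal A$, and over a grid that is $\epsilon'$-dense in $[-1,1]^{mN}$ for the maximum norm. For some

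$$M=O\big(\epsilon'^{-2}(mN\log(1/\epsilon')+r)\big),$$

none of these events occurs with probability at least $1/2$. Fix such a draw. Both $\Psi$ and $\psi_0$ are 1-Lipschitz in the maximum norm, so

$$\psi_0(x)\le\Psi(x)\le\psi_0(x)+9\epsilon'\quad\text{for all }x\in[-1,1]^{mN}. \tag{4.3}$$

By (4.1) and (4.3), the set $\mathcal P=\{x\in[-1,1]^{mN}:\Psi(x)\le\iota+9\epsilon'\}$ is an $\epsilon$-formulation.

(4) *A linear description.* A point $x\in[-1,1]^{mN}$ belongs to $\mathcal P$ exactly when there are numbers $t_{\mathcal K,\eta,b}$ such that

$$
\begin{aligned}
&\frac1{MN}\sum_{b\in\mathcal B}t_{\mathcal K,\eta,b}\le\iota+9\epsilon' &&\text{for all }\mathcal K,\eta,\\
&\max_{v\in\mathcal K}\Big\{\frac1r\sum_{l\in J}(\eta-v^Tx^{j_l})-h_Y(v,\eta)\Big\}\le t_{\mathcal K,\eta,b}&&\text{for all }\mathcal K,\eta,b\text{ and }J\subseteq[r].
\end{aligned}
\tag{BatchLP}
$$

Introduce $N$ shortfall variables for $h_Y$. Each maximum then becomes a feasible, bounded linear program of size polynomial in $m$, $N$, $r$ and $\log(1/\epsilon')$. The array $x$ appears only in its objective coefficients, and does so linearly. By linear programming duality, the corresponding inequality is equivalent to a linear system in $x$, $t$ and dual variables, of comparable size. There are at most $9^r|\mathcal A|MN2^r$ such systems, which proves the bound. □

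Since $\psi$ is nonincreasing in $x$, the constraints

$$z\in Z,\qquad x\in\mathcal P,\qquad x^j\le H(z,X^j),\quad j\in[N],$$

define a set of decisions between $S_N^0$ and $S_N^\epsilon$. They are convex when $Z$ is convex and the components of $H(\cdot,X^j)$ are concave. If $f$ is also convex, a single convex program thus gives the same guarantee as the cut-generation algorithm.

## 5 A Lower Bound for Linear and Semidefinite Formulations

We show that the exponent in Theorem 4.1 is optimal. We need a bound on semidefinite factorizations, whose proof is in Appendix A.

**Proposition 5.1** *Fix a sufficiently small $\rho>0$, and let $n$ be sufficiently large in terms of $\rho$. Let $\xi$ be uniform on a set $\Xi$ with $|\Xi|\le e^{\rho^2n/64}$. Let $w:\Xi\to\{\pm1\}^n$ be such that every collection of at most $130\rho^4n$ coordinates of $w(\xi)$ consists of independent uniform signs. Put*

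$$\mathcal G=\{y\in\{\pm1\}^n:w(\xi)^Ty\le\rho n/4\text{ for all }\xi\in\Xi\}.$$

*Suppose $\Xi_0\subseteq\Xi$, $|\Xi_0|\ge|\Xi|/2$, and positive semidefinite matrices $L(\xi)$, $B(y)$ of order $R$ satisfy*

$$\operatorname{tr}(L(\xi)B(y))=\frac\rho2-\frac{w(\xi)^Ty}n\quad\text{for all }\xi\in\Xi_0,\ y\in\mathcal G. \tag{5.1}$$

*Then $R\ge(\rho/16)e^{\rho^4n}$.*

The next lemma supplies a suitable $w$ and encodes it in a quadratic form. It uses a sparse random parity system, as is customary in this area (see Schoenebeck, 2008).

**Lemma 5.1** *There are absolute constants $\rho\in(0,1)$ and $\kappa\ge1$ such that, for every sufficiently large integer $T$, the hypotheses on $\Xi$ and $w$ in Proposition 5.1 can be met with $T/6\le n\le T/5$. Moreover, there are vectors $s(\xi)\in\{\pm1\}^T$ and symmetric matrices $Q_y$, $y\in\mathcal G$, with absolute row sums at most $\kappa$, such that*

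$$s(\xi)^TQ_ys(\xi)=w(\xi)^Ty,\qquad\max_{s\in\{\pm1\}^T}s^TQ_ys\le\rho n/4.$$

Proof: Let $p=\lceil300/\rho^2\rceil$, and let $n$ be the largest multiple of $p$ not exceeding $T/5$. The vector $\xi$ consists of six groups of $n/p$ signs, so $|\Xi|=2^{6n/p}\le e^{\rho^2n/64}$. Independently for each group, choose a uniform $p$-to-one map from $[n]$ onto its variables. Denote the six variables assigned to $i$ by $\xi_{i1},\dots,\xi_{i6}$, and let $w_i(\xi)$ be their product.

A product of $l\ge1$ distinct coordinates of $w$ has mean zero unless every variable occurs in it an even number of times. In that case $l$ is even and at most $l/2$ variables of each group occur. For $l\le np^{-3/2}/5$, the probability that some such product exists is at most

$$\binom nl\left[\binom{n/p}{l/2}\Big(\frac{lp}{2n}\Big)^l\right]^6\le\left[\frac{e^4p^3}8\Big(\frac ln\Big)^2\right]^l\le3^{-l}.$$

These probabilities sum to less than one. For some choice of maps, therefore, any collection of at most $np^{-3/2}/5$ coordinates is independent and uniform. Since $p^{-3/2}$ has order $\rho^3$, this number exceeds $130\rho^4n$ when $\rho$ is small.

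Let $s$ consist of $\xi$, four further signs $\omega_i,\beta_{i1},\beta_{i2},\beta_{i3}$ for each $i\in[n]$, and enough unused signs to make its length $T$. Define $Q_y$ by

$$s^TQ_ys=\sum_{i=1}^n\Big[y_i\xi_{i1}\omega_i-\big(\xi_{i2}+\dots+\xi_{i6}+\omega_i-2\beta_{i1}-2\beta_{i2}-2\beta_{i3}\big)^2\Big].$$

Its absolute row sums are at most $\kappa=25p$.

Six signs have product one exactly when their sum is $\pm2$ or $\pm6$. Hence the $i$th square can be made zero when $\omega_i=\xi_{i2}\cdots\xi_{i6}$, and it is at least $4$ otherwise. In either case the $i$th summand is at most $y_iw_i(\xi)$. Choosing $s(\xi)$ so that all the squares vanish gives equality for every $y$. The bound on the maximum follows from the definition of $\mathcal G$. □

**Theorem 5.1** *There are absolute constants $c,C>0$ with the following property. Let $\iota\in[0,1/4]$ and $\lambda/\epsilon\ge C$. Suppose that $\lambda\le1$ or, more generally, that $\lambda\epsilon\log(\lambda/\epsilon)\le c$. Then there is an instance satisfying (A1) and (A2), with spread $\lambda$ and $m,N=O(\lambda/\epsilon)$, for which every $\epsilon$-formulation has semidefinite order at least $\exp(c\lambda/\epsilon)$. When $\lambda\le1$, its ellipsoid is contained in $\Delta$.*

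Proof: By Lemma 2.2, assume $\iota=0$. Take $\rho,\kappa$ from Lemma 5.1 and put $\gamma=\rho/(24\kappa^2)$. Let $T$ be the largest power of two satisfying

$$T\le\frac{\gamma\rho\lambda}{384\epsilon}. \tag{5.2}$$

If $c$ is small enough and $C$ is large enough, the hypotheses ensure that $T$ is large and $2\lambda^2\log(4T)\le T$. Apply Lemma 5.1 to this $T$. We use the weights $\mathcal W_{T,\lambda}$ and $m=N=2T$.

(1) *Test weights.* Let $\Phi$ be a Hadamard matrix of order $T$, so its entries are $\pm1$ and $\Phi\Phi^T=TI$. Define $u_\xi=\Phi^Ts(\xi)/T$. Then $\|u_\xi\|=1$ and $\Phi u_\xi=s(\xi)$.

Multiply the rows of $\Phi$ by independent uniform signs. For each $\xi$, Hoeffding's inequality gives

$$P(\lambda\|u_\xi\|_\infty>1)\le2Te^{-T/(2\lambda^2)}\le\tfrac12.$$

We can therefore fix $\Phi$ so that $v(u_\xi)\in\mathcal W_{T,\lambda}$ for all $\xi$ in a set $\Xi_0$ containing at least half of $\Xi$.

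(2) *The benchmark.* Put

$$\alpha=\frac\lambda{8T},\qquad\theta=\frac{\gamma\rho n}T,\qquad\tau=\alpha\Big(1+\frac{3\theta}8\Big),\qquad b=\frac{N\tau}{\lceil N\tau\rceil}.$$

Then $\tau\le1$ and $\min\{N\tau,1/2\}\le b\le1$. Let $Y^j=-b\mathbf 1$ in $\lceil N\tau\rceil$ scenarios and $Y^j=0$ in the others. For every weight, $h_Y(v,\cdot)$ vanishes up to $-b$, increases linearly to $\tau$ at zero, and has slope one thereafter.

(3) *Feasible outcomes.* For $y\in\mathcal G$, put $G_y=I+\gamma Q_y$. The operator norm of $Q_y$ is at most $\kappa$. Using $\sqrt{1+t}\le1+t/2$ and $n\ge T/6$, we find that every $s\in\{\pm1\}^T$ satisfies

$$\frac{\|G_ys\|}{\sqrt T}\le\Big(1+\frac\theta2+\gamma^2\kappa^2\Big)^{1/2}\le1+\frac{3\theta}8. \tag{5.3}$$

Let $d^j$ be the $j$th row of $G_y\Phi/4$. Its entries have absolute value at most $(1+\gamma\kappa)/4\le1/2$. Define $x=x(y)$ by

$$x^j=(d^j,-d^j),\qquad x^{T+j}=-x^j,\qquad j\in[T].$$

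By (2.3), $v(u)^Tx^j=\lambda(G_y\Phi u)_j/(4T)$ for $j\in[T]$. Since $\|\Phi u\|\le\sqrt T$, inequality (5.3) gives

$$h_x(v(u),0)=\frac\lambda{8T^2}\max_{s\in\{\pm1\}^T}s^TG_y\Phi u\le\tau.$$

For $v\in\mathcal W_{T,\lambda}$, each $v^Tx^j$ is consequently at least $-N\tau$. It is also at least $-1/2$, and hence at least $-b$. Thus $h_x(v,\cdot)$ vanishes up to $-b$ and is at most $\tau$ at zero. It is convex and has slope at most one, so $h_x\le h_Y$ everywhere. This proves that $x(y)\in F^0$.

(4) *Valid inequalities.* For $\xi\in\Xi_0$, let

$$J_\xi=\{j:s_j(\xi)=-1\}\cup\{T+j:s_j(\xi)=1\},\qquad\ell_\xi(x)=-\frac1N\sum_{j\in J_\xi}v(u_\xi)^Tx^j.$$

By (5.2), $\epsilon\le\alpha\theta/8$. Every $x\in F^\epsilon$ therefore satisfies

$$\ell_\xi(x)\le h_x(v(u_\xi),0)\le\tau+\epsilon\le\alpha(1+\theta/2).$$

On the other hand, $\ell_\xi(x(y))=\alpha\,s(\xi)^TG_ys(\xi)/T$. The slack of this inequality at $x(y)$ is

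$$\alpha(1+\theta/2)-\ell_\xi(x(y))=\frac{\alpha\gamma n}T\Big(\frac\rho2-\frac{w(\xi)^Ty}n\Big). \tag{5.4}$$

(5) *Factorization.* Let $\mathcal P$ be an $\epsilon$-formulation of semidefinite order $R$. We apply the standard factorization argument (Gouveia et al., 2013). After restricting to the smallest face of the cone that contains the affine section, we may assume that the section contains a positive definite matrix. By semidefinite duality, every affine function that is nonnegative on $\mathcal P$ then equals $\operatorname{tr}(LB)+t$ on the section, for some $L\succeq0$ and $t\ge0$.

Apply this to the inequalities in (4), and choose a preimage of each $x(y)$. Adding a diagonal entry for $t$ and rescaling (5.4) gives a factorization (5.1) of order at most $R+1$. Proposition 5.1 yields

$$R+1\ge\frac\rho{16}e^{\rho^4T/6}.$$

Since $T$ has order $\lambda/\epsilon$, the theorem follows after adjusting $c$ and $C$. □

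## 6 Conclusions

For bounded outcomes and ellipsoidal weights, the exponent $m$ in the cut bound of Hu et al. can be replaced by a multiple of $(\lambda/\epsilon)^2$. Averaging over small batches within cells of the ellipsoid lowers the exponent to a multiple of $\lambda/\epsilon$. For ellipsoids inside the simplex and large $\lambda/\epsilon$, the first exponent is optimal among formulations by weight and subset cuts, and the second is optimal among all linear and semidefinite formulations.

These are worst-case results, and we have not optimized the constants. The lower bounds use a number of criteria that grows with $\lambda/\epsilon$. They concern descriptions of the whole feasible region, so they do not prevent an algorithm from finishing quickly for a particular objective.

## References

N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. System Sci.*, 67:212–243, 2003.

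B. Armbruster and J. Luedtke. Models and formulations for multivariate dominance-constrained stochastic programs. *IIE Transactions*, 47:1–14, 2015.

B. Barak, S. Hopkins, J. Kelner, P. K. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.*, 48:687–735, 2019.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26:193–205, 2001.

J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Programming*, 153:179–199, 2015.

D. Dentcheva and A. Ruszczyński. Optimization with stochastic dominance constraints. *SIAM J. Optim.*, 14:548–566, 2003.

D. Dentcheva and A. Ruszczyński. Optimization with multivariate stochastic dominance constraints. *Math. Programming*, 117:111–127, 2009.

F. Eisenbrand, T. Rothvoss, M. Russo, and R. Skorupinski. Optimal zonotope containment via adaptive Gaussian sampling. arXiv:2605.04183, 2026.

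*Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.* Preprint, arXiv:2612.35578, 2026.

C. I. Fábián, G. Mitra, and D. Roman. Processing second-order stochastic dominance models using cutting-plane representations. *Math. Programming*, 130:33–57, 2011.

V. Froese, M. Grillo, C. Hertrich, and M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849, version of September 2026.

J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38:248–264, 2013.

T. Homem-de-Mello and S. Mehrotra. A cutting-surface method for uncertain linear programs with polyhedral stochastic dominance constraints. *SIAM J. Optim.*, 20:1250–1273, 2009.

J. Hu, T. Homem-de-Mello, and S. Mehrotra. Sample average approximation of stochastic dominance constrained programs. *Math. Programming*, 133:171–201, 2012. Numbering follows the manuscript of October 13, 2010.

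P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proc. STOC*, 2017.

S. Küçükyavuz and N. Noyan. Cut generation for optimization problems with multivariate risk constraints. *Math. Programming*, 159:165–199, 2016.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proc. STOC*, 2015.

J. Luedtke. New formulations for optimization under stochastic dominance constraints. *SIAM J. Optim.*, 19:1433–1450, 2008.

W. K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Oper. Res. Letters*, 24:47–56, 1999.

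G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In *Proc. FOCS*, 2008.

## A The Proof of Proposition 5.1

We begin with two lemmas on positive semidefinite matrices. Throughout, $0<\rho<1$ and $K=1/(2\rho^2)$.

**Lemma A.1** *Let $B_+,B_-\succeq0$. There is a positive semidefinite block matrix $(\Gamma_{ij})_{i,j\in\{0,1\}}$ such that*

$$\sum_{i,j}y^{i+j}\Gamma_{ij}=\frac{1+\rho y}2B_++\frac{1-\rho y}2B_-\quad\text{for }y=\pm1,$$

*and*

$$\sum_{i,j}K^{i+j}\|\Gamma_{ij}\|^2\le\frac{\|B_+\|^2+\|B_-\|^2}2.$$

Proof: Write $B_\pm=B\pm V$. Define symmetric matrices $F_0,F_1$ by $F_0\pm F_1=(B\pm\rho V)^{1/2}$, and set $\Gamma_{ij}=F_iF_j$. This block matrix is positive semidefinite and satisfies the first assertion. Also,

$$F_0\succeq0,\qquad F_0^2+F_1^2=B,\qquad F_0F_1+F_1F_0=\rho V.$$

It follows that $\|\Gamma_{00}\|\le\|B\|$. Since $\operatorname{tr}(F_0F_1F_0F_1)\ge0$, we also have $\|\Gamma_{01}\|^2+\|\Gamma_{10}\|^2\le\rho^2\|V\|^2$.

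Next, $B\pm\rho V\preceq\frac{1+\rho}{1-\rho}(B\mp\rho V)$. The square root is operator monotone and the scalar factor exceeds one, so

$$F_0\pm F_1\preceq\frac{1+\rho}{1-\rho}(F_0\mp F_1).$$

Equivalently, $\pm F_1\preceq\rho F_0$. In an orthonormal eigenbasis of $F_1$, with eigenvalues $\mu_i$, we thus have $|\mu_i|\le\rho(F_0)_{ii}$ and $2\mu_i(F_0)_{ii}=\rho V_{ii}$. Hence $\mu_i^2\le\rho^2|V_{ii}|/2$, which gives $\|\Gamma_{11}\|\le\rho^2\|V\|/2$.

The weighted sum is therefore at most $\|B\|^2+(\frac12+\frac1{16})\|V\|^2$. This is no larger than $\|B\|^2+\|V\|^2=(\|B_+\|^2+\|B_-\|^2)/2$. □

For $U\subseteq[n]$, write $\chi_U(y)=\prod_{i\in U}y_i$ and $\widehat B(U)=E_y[B(y)\chi_U(y)]$, where $y$ is uniform on $\{\pm1\}^n$.

**Lemma A.2** *Suppose $B(y)\succeq0$ for all $y\in\{\pm1\}^n$. There is a positive semidefinite block matrix $(\Gamma_{IJ})_{I,J\subseteq[n]}$ such that*

$$\sum_{I\triangle J=U}\Gamma_{IJ}=\rho^{|U|}\widehat B(U)\quad\text{for all }U,\qquad\sum_{I,J}K^{|I|+|J|}\|\Gamma_{IJ}\|^2\le E_y\|B(y)\|^2.$$

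Proof: We use induction on $n$; the case $n=0$ is immediate. Apply the induction hypothesis to $B(\cdot,1)$ and $B(\cdot,-1)$, obtaining $\Gamma^+$ and $\Gamma^-$. Let $G^\pm$ have blocks $K^{(|I|+|J|)/2}\Gamma^\pm_{IJ}$. These two matrices are positive semidefinite, and the average of their squared norms is at most $E_y\|B(y)\|^2$.

Apply Lemma A.1 to $G^+$ and $G^-$, and call the resulting blocks $G_{ij}$. For $I\subseteq[n-1]$, put $I^0=I$ and $I^1=I\cup\{n\}$. Define

$$\Gamma_{I^iJ^j}=K^{-(|I|+|J|)/2}(G_{ij})_{IJ}.$$

This is a diagonal congruence, so $\Gamma\succeq0$. Its weighted squared norm equals $\sum_{i,j}K^{i+j}\|G_{ij}\|^2$, which has the required bound. Finally, the identities

$$G_{00}+G_{11}=\tfrac12(G^++G^-),\qquad G_{01}+G_{10}=\tfrac\rho2(G^+-G^-)$$

give the first assertion for $n\notin U$ and $n\in U$, respectively. □

We now prove the proposition. The first step is to rescale the factors, in the spirit of Briët et al. (2015). By Hoeffding's inequality,

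$$P(y\notin\mathcal G)\le|\Xi|e^{-\rho^2n/32}\le e^{-\rho^2n/64}. \tag{A.1}$$

Restrict all factors to the span of the ranges of the $B(y)$. Choose a matrix of maximum determinant in the convex hull of the $B(y)$. Make it the identity by a congruence, and transform the $L(\xi)$ inversely so that (5.1) is preserved.

Optimality of the determinant gives $\operatorname{tr}B(y)\le R$. Since the identity is a convex combination of the $B(y)$, equation (5.1) gives $\operatorname{tr}L(\xi)\le2$. Thus $\|B(y)\|\le R$ and $\|L(\xi)\|\le2$. Extend $B$ by zero outside $\mathcal G$, and $L$ by zero outside $\Xi_0$.

Let $d=\lceil32\rho^4n\rceil$ and $\widehat L(U)=E_\xi[L(\xi)\chi_U(w(\xi))]$. We estimate

$$\Lambda:=\sum_{|U|\le2d}\rho^{|U|}\operatorname{tr}\big(\widehat L(U)\widehat B(U)\big)$$

from both sides. This is a low-degree test of the type used in pseudo-calibration (Barak et al., 2019).

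For the lower estimate, note that $4d\le130\rho^4n$ for large $n$. The functions $\chi_U(w(\xi))$ with $|U|\le2d$ are therefore orthonormal, and Bessel's inequality gives

$$\sum_{|U|\le2d}\|\widehat L(U)\|^2\le4. \tag{A.2}$$

By Lemma A.2,

$$\Lambda=\sum_{|I\triangle J|\le2d}\operatorname{tr}\big(\widehat L(I\triangle J)\Gamma_{IJ}\big).$$

The terms with $|I|,|J|\le d$ sum to

$$E_\xi\operatorname{tr}\Big(L(\xi)\sum_{|I|,|J|\le d}\chi_I(w(\xi))\chi_J(w(\xi))\Gamma_{IJ}\Big)\ge0,$$

because both matrices inside the trace are positive semidefinite. Every remaining term has $|I|+|J|>d$. Put $\nu=e/K=2e\rho^2$, which is at most $1/2$ for small $\rho$. For each $U$,

$$\sum_{\substack{I\triangle J=U\\|I|+|J|>d}}K^{-|I|-|J|}\le e^{-d}(2\nu)^{|U|}(1+\nu^2)^{n-|U|}\le e^{-d+30\rho^4n}\le e^{-2\rho^4n}.$$

By the Cauchy–Schwarz inequality, (A.2) and Lemma A.2, the remaining terms have total absolute value at most $2Re^{-\rho^4n}$. Hence

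$$\Lambda\ge-2Re^{-\rho^4n}. \tag{A.3}$$

For the upper estimate, define

$$\phi_\xi(y)=\sum_{|U|\le2d}\rho^{|U|}\chi_U(w(\xi))\chi_U(y),\qquad M_\xi(y)=\frac\rho2-\frac{w(\xi)^Ty}n.$$

Equation (5.1) shows that

$$\Lambda=E_{\xi,y}\big[\phi_\xi(y)M_\xi(y)\,1_{\{\xi\in\Xi_0\}}1_{\{y\in\mathcal G\}}\big].$$

For every $\xi$, orthogonality in $y$ gives $E_y[\phi_\xi M_\xi]=\rho/2-\rho=-\rho/2$, and

$$E_y\phi_\xi^2=\sum_{l\le2d}\binom nl\rho^{2l}\le\rho^{-4d}(1+\rho^4)^n\le e^{\rho^2n/128}.$$

The last inequality holds for small $\rho$, because $4d\le130\rho^4n$. Since $|M_\xi|\le2$, the Cauchy–Schwarz inequality and (A.1) show that removing the points outside $\mathcal G$ changes $E_y[\phi_\xi M_\xi]$ by at most $2e^{-\rho^2n/256}$. For large $n$ this is at most $\rho/4$.

As $\Xi_0$ has probability at least $1/2$, we obtain $\Lambda\le-\rho/8$. Together with (A.3), this gives $R\ge(\rho/16)e^{\rho^4n}$. □
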